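\documentclass[preprint]{revtex4}
\usepackage{amsmath,amssymb,amsthm,bm}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{{\mathsf T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle\!\langle #1\rangle\!\rangle}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\newtheorem*{theorem}{Theorem}

\begin{document}

\title{A short cavity proof of the generating functional equations
for CDMA detection dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the equations that Mimura and Okada obtained by
generating functional analysis (GFA) for the hard-decision parallel
interference canceller in code-division multiple-access (CDMA) detection,
with the transposes in their noise covariance corrected. The setting is
theirs: a synchronous channel with random binary spreading codes, equal
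powers and Gaussian noise, in the large-system limit, at any positive load
and for any fixed number of stages. Existing proofs of such equations for
non-Gaussian matrices rest on combinatorial expansions or on estimates for
derivatives of the iterates. We use neither. After a small Gaussian noise is
added to the dynamics, the whole feedback of one user or one chip is a shift
of that noise. The shift has an explicit likelihood ratio, which the central
limit theorem turns into the Onsager reaction term. The added noise is then
removed by an elementary comparison.
\end{abstract}

\maketitle

\section{Introduction}

In a code-division multiple-access (CDMA) system many users transmit over one
channel at the same time, and the receiver tells them apart by their spreading
codes. The codes are not exactly orthogonal, so each user suffers interference
from the others. The parallel interference canceller (PIC) of Varanasi and
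Aazhang \cite{VA} estimates this interference from the current decisions,
subtracts it, and decides again. One would like to know its bit error rate at
each stage.

Tanaka analysed the static performance of CDMA detectors by the replica method
\cite{Tanaka}. Tanaka and Okada treated the dynamics by density evolution,
which approximates the local field by a Gaussian variable \cite{TO}. Mimura
and Okada dispensed with that approximation by using generating functional
analysis (GFA) \cite{MO,MO2}. They found that, in the large-system limit, a
user behaves like a single bit driven by coloured Gaussian noise and by its own
past, the latter through the Onsager reaction term. Their derivation is a
formal saddle-point calculation.

Equations of this type have since been proved in several ways. For Gaussian
matrices there is the conditioning method of Bolthausen and of Bayati and
Montanari \cite{Bolthausen,BM}, and the direct coupling of Reeves
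\cite{Reeves}. Binary codes then require a separate universality theorem.
Such theorems have been obtained by expansions in trees or diagrams
\cite{BLM,GJKP}, by interpolation with bounds on derivatives \cite{CL}, and by
a recursive leave-$k$-out method \cite{Han}; see also \cite{CCM}. The closest
work to ours is that of Dandi, Gamarnik, Pernice and Zdeborov\'a \cite{DGPZ},
who made the dynamical cavity method \cite{MPV} rigorous for sub-Gaussian
matrices and Lipschitz updates. They expand the iterates in the matrix
entries, bound mixed derivatives of all orders, and apply a Lindeberg
replacement. The sign function of the PIC is not Lipschitz and needs a further
argument.

In this paper we prove the equations of \cite{MO}, for a fixed number of stages
and with the transposes in one formula corrected, by a cavity argument that
contains no expansion. We add a small Gaussian noise to every user and every
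chip. Inserting a user then amounts exactly to shifting the noise of the
chips, and conversely. The likelihood ratio of the shift depends on the
inserted code through finitely many scalar products, to which the ordinary
central limit theorem applies. This one step deals with the reaction term, the
binary codes and the discontinuous decisions together. The result is stated in
full at the end of Section~\ref{sec:analysis}.

The ingredients are old. Ben Arous and Guionnet used Girsanov's formula for
spin-glass dynamics with Gaussian couplings \cite{BG}. It has also been used
to prove universality for asymmetric couplings, where there is no reaction term
\cite{MS,DLZ,AH}. Our passage to the limit under a likelihood ratio is the
argument of Le Cam's third lemma \cite{vdV}. Writing a response as a
correlation with the noise is the device of Novikov \cite{Novikov}, and adding
a small noise that is later removed is familiar from message passing
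\cite{BMN}. What is new, to our knowledge, is their combination into a cavity
step that needs no estimate of how the rest of the system responds.

\section{System model}

There are $K$ users and $N$ chips. The code matrix $A$ is $N\times K$, and its
entries are independent and equal to $\pm N^{-1/2}$ with probability $1/2$
each. The receiver observes $\bm y=A\bm b+\sigma_0\bm n$, where
$\bm b\in\{-1,1\}^K$ holds the information bits, $\sigma_0\ge0$, and $\bm n$ is
standard Gaussian. The large-system limit is $N\to\infty$ with
$K/N\to\beta\in(0,\infty)$.

Put $\bm h=A^\tp\bm y$ and $W=A^\tp A$. Starting from $\hat b_k(-1)=0$, the PIC
computes local fields and decisions by
\begin{equation}
u_k(s)=h_k-\sum_{k'\ne k}W_{kk'}\hat b_{k'}(s)+\theta_k(s),\qquad
\hat b_k(s+1)=\sgn\bigl(u_k(s)+\tau_k(s)/\gamma\bigr),
\label{eq:pic}
\end{equation}
with $\sgn0=1$. The variables $\tau_k(s)$ have density $1/(2\cosh^2\tau)$, and
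all the sources of randomness are independent. The inverse temperature
$\gamma=\infty$ gives the deterministic PIC. For $0<\gamma<\infty$ the new
decision equals $\pm1$ with probability
$e^{\pm\gamma u_k(s)}/(2\cosh\gamma u_k(s))$, which is the stochastic rule of
\cite{MO}. The external fields $\theta_k(s)$ serve only to define the
response, and are otherwise zero.

As in \cite{MO} we take $\bm b=\bm1$, the vector of ones. By the symmetry of
the codes this loses nothing when $\sigma_0>0$ or $\gamma<\infty$, since ties
then have probability zero. The bit error rate at stage $s\ge0$ is
$P_b(s)=\frac12[1-K^{-1}\sum_k\hat b_k(s)]$.

A \emph{path} is a vector indexed by the stages $-1,\dots,t$, and $T=t+2$ is
its length. For example, $u_k=(u_k(-1),\dots,u_k(t))^\tp$. A map between
paths, possibly vector-valued ones, is \emph{strictly causal} if its value at
stage $s$ depends only on its argument at stages before $s$. The symbol $\E$
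averages over all the randomness, including the codes.

\section{Cavity analysis}\label{sec:analysis}

\subsection{Cavity identity}

Fix $\eps>0$ and let $\xi_\mu(s)$ and $\eta_k(s)$ be new independent standard
Gaussian variables, which we call the auxiliary noise. We study the system
\begin{equation}
\begin{aligned}
\bm x(s)&=\bm1-\hat{\bm b}(s),&
\bm r(s)&=A\bm x(s)+\sigma_0\bm n+\eps\bm\xi(s),\\
\bm u(s)&=\hat{\bm b}(s)+A^\tp\bm r(s)+\eps\bm\eta(s),\quad&
\hat{\bm b}(s+1)&=\sgn\bigl(\bm u(s)+\bm\tau(s)/\gamma\bigr),
\end{aligned}
\label{eq:noisy}
\end{equation}
with $\hat{\bm b}(-1)=\bm0$. Since $W_{kk}=1$, setting $\eps=0$ gives
(\ref{eq:pic}). So that chips can be deleted, we allow $A$ in (\ref{eq:noisy})
to have $M$ rows, where $M/N\to1$. Its entries remain $\pm N^{-1/2}$.

Regard users and chips as two kinds of node. A node has private random
variables $\omega$, receives an input path $w$, and emits an output path
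$f(w,\omega)$:
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l@{\qquad}l}
\hline
node & input $w(s)$ & $\omega$ & output $f(w,\omega)$\\
\hline
chip $\mu$ & $(A\bm x(s))_\mu$ & $(n_\mu,\xi_\mu)$ & $r_\mu$\\
user $k$ & $(A^\tp\bm r(s))_k$ & $(\eta_k,\tau_k)$ & $x_k$\\
\hline
\end{tabular}
\end{center}
For a chip, $f=w+\sigma_0n\bm1+\eps\xi$. For a user, $f$ is strictly causal in
$w$. The decisions, fields and output of a user are continuous in $(w,\omega)$
outside the hyperplanes $w(s)+\eps\eta(s)+\tau(s)/\gamma\in\{0,\pm1\}$. These
have probability zero whenever $w$ has a density given $\omega$, and we need no
other regularity.

We shall use the following discrete form of Girsanov's formula twice, once in
the finite system and once in the limit.

\begin{lemma}\label{lem:shift}
Let $z$ be a random path with values in $\mathbb R^J$ and with density
$\varphi$, and let $\Delta$ be measurable and strictly causal. Then
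$z'=z+\Delta(z')$ has a unique solution, whose density is
$\varphi(z'-\Delta(z'))$.
\end{lemma}

\begin{proof}
The equation is solved stage by stage. The bijection $z'\mapsto z'-\Delta(z')$
translates each stage by a function of the earlier ones, so it preserves
Lebesgue measure by Fubini's theorem.
\end{proof}

Delete the nodes $1,\dots,\ell$ of one kind, with $\ell$ fixed. What remains is
the \emph{cavity system}, which is again of the form (\ref{eq:noisy}). Let $J$
be the number of nodes of the other kind. Let $Z$ be the $J\times T$ matrix of
their auxiliary noises, and let $Y(Z)$ be the $J\times T$ matrix of their
outputs in the cavity system. We hold all other random variables fixed and
display only the dependence on $Z$. If $\bm a_i\in\mathbb R^J$ is the column
or row of $A$ that belongs to the deleted node $i$, put
\[
\tilde w_i(Z)=Y(Z)^\tp\bm a_i,\qquad
\tilde f_i(Z)=f(\tilde w_i(Z),\omega_i),\qquad
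\Delta(Z)=\frac1\eps\sum_{i=1}^\ell\bm a_i\tilde f_i(Z)^\tp .
\]
The map $\Delta$ is strictly causal. Indeed, the output of a deleted user at
stage $s$ depends on $\bm r$, and hence on $\bm\xi$, only before stage $s$. The
output of a deleted chip at stage $s$ depends on $\bm x(s)$, and hence on
$\bm\eta$ only before stage $s$.

In the full system the nodes $1,\dots,\ell$ act on the others only by adding
$\sum_i\bm a_if(w_i,\omega_i)(s)$ at the place in (\ref{eq:noisy}) where
$\eps Z(s)$ is added. By induction on the stage, the other nodes therefore
evolve exactly as the cavity system does with the noise $Z'=Z+\Delta(Z')$, and
the true inputs are $w_i=\tilde w_i(Z')$. We apply Lemma~\ref{lem:shift} with
the standard Gaussian density $\varphi$ and then average over the variables
held fixed. For every bounded measurable $F$ this gives
\begin{equation}
\E\,F\bigl((w_i,\omega_i)_{i\le\ell}\bigr)
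=\E\bigl[F\bigl((\tilde w_i,\omega_i)_{i\le\ell}\bigr)L\bigr],
\label{eq:identity}
\end{equation}
where $L=\varphi(Z-\Delta(Z))/\varphi(Z)$, that is,
\begin{equation}
L=\exp\Bigl(\sum_i\tilde f_i\cdot g_i
-\frac1{2\eps^2}\sum_{i,j}(\bm a_i\cdot\bm a_j)(\tilde f_i\cdot\tilde f_j)\Bigr),
\qquad g_i=\frac1\eps Z^\tp\bm a_i .
\label{eq:L}
\end{equation}
In particular $\E L=1$. The identity is exact at finite $N$, and on its right
side the $\bm a_i$ and $\omega_i$ are independent of $(Y,Z)$.

\subsection{Single-site limit}

\begin{lemma}\label{lem:cavity}
Suppose that in the cavity system, in probability,
\begin{equation}
\frac1NY^\tp Y\to Q,\qquad \frac1{\eps N}Y^\tp Z\to B,\qquad
\frac1{\sqrt N}\max_{j,s}|Y_j(s)|\to0,
\label{eq:hyp}
\end{equation}
where $Q$ and $B$ are deterministic, $Q$ is positive definite, and
$w\mapsto Bf(w,\omega)$ is strictly causal. Then in the full system the pairs
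$(w_i,\omega_i)$, $i\le\ell$, converge jointly in law to independent copies of
$(w,\omega)$, where
\begin{equation}
w=\zeta+Bf(w,\omega),\qquad
\zeta\sim{\cal N}(0,Q)\ \text{independent of }\omega .
\label{eq:site}
\end{equation}
\end{lemma}

\begin{proof}
We take the limit of the right side of (\ref{eq:identity}). Let
$\alpha=\lim J/N$. In probability, $Z^\tp Z/N\to\alpha I$,
$\max_{j,s}|Z_j(s)|/\sqrt N\to0$ and $\bm a_i\cdot\bm a_j\to\alpha\delta_{ij}$.
Given the cavity system, the pairs $(\tilde w_i,g_i)$ are independent, with
characteristic function
\[
(p,q)\mapsto\prod_{j=1}^J\cos\frac{(Yp+Zq/\eps)_j}{\sqrt N}
\;\longrightarrow\;
\exp\Bigl(-\frac12p^\tp Qp-p^\tp Bq-\frac{\alpha|q|^2}{2\eps^2}\Bigr)
\quad\text{in probability}.
\]
Hence they converge in law, jointly with the $\omega_i$, to independent Gaussian
pairs $(w_i^*,g_i^*)$ that are independent of the $\omega_i$. By the continuous
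mapping theorem, $L$ converges jointly with them to
\[
L^*=\prod_i\exp\Bigl(f_i^*\cdot g_i^*-\frac{\alpha|f_i^*|^2}{2\eps^2}\Bigr),
\qquad f_i^*=f(w_i^*,\omega_i).
\]
Given $w_i^*$, the vector $g_i^*$ is Gaussian with mean $B^\tp Q^{-1}w_i^*$ and
covariance $\alpha\eps^{-2}I-B^\tp Q^{-1}B$. Writing $\varphi_Q$ for the density
of ${\cal N}(0,Q)$, we find
\begin{align*}
\E\bigl[L^*\bigm|(w_i^*,\omega_i)_{i\le\ell}\bigr]
&=\prod_i\exp\Bigl((Bf_i^*)^\tp Q^{-1}w_i^*
  -\frac12(Bf_i^*)^\tp Q^{-1}Bf_i^*\Bigr)\\
&=\prod_i\frac{\varphi_Q\bigl(w_i^*-Bf(w_i^*,\omega_i)\bigr)}{\varphi_Q(w_i^*)} .
\end{align*}
By Lemma~\ref{lem:shift}, each numerator is the density, given $\omega_i$, of
the solution of (\ref{eq:site}). Thus weighting by $L^*$ produces exactly the
law in the statement, and in particular $\E L^*=1$.

Nonnegative variables that converge in law, and whose means converge to the
finite mean of the limit, are uniformly integrable
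\cite[Theorem~3.6]{Billingsley}. This applies to $L$, because $\E L=1=\E L^*$.
So for bounded continuous $F$ the right side of (\ref{eq:identity}) tends to
$\E[F((w_i^*,\omega_i)_{i\le\ell})L^*]$.
\end{proof}

To verify (\ref{eq:hyp}) we need bounds on the outputs. Those of the users lie
in $[0,2]$. Those of the chips are controlled by the same identity.

\begin{lemma}\label{lem:tail}
For fixed $\eps>0$ and $t$, every moment of $r_1(t)$ is bounded uniformly
in $N$.
\end{lemma}

\begin{proof}
Delete chip 1. For $\lambda>0$ and $\kappa\ge1$ let $S$ be the set of paths $r$
with $|r(s)|\le\lambda$ for $s<t$ and $|r(t)|>\kappa\lambda$. The path
$\tilde f_1$ does not depend on the last column of $Z$, and averaging over that
column replaces the stage-$t$ factor of $L$ by 1. Hence
(\ref{eq:identity}) and the Cauchy--Schwarz inequality give
\[
\Pr(r_1\in S)
\le\E\Bigl[1_S(\tilde f_1)\,e^{\lambda\sum_{s<t}|g_1(s)|}\Bigr]
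\le\Pr\bigl(|\tilde f_1(t)|>\kappa\lambda\bigr)^{1/2}\,c_1e^{c_1\lambda^2},
\]
since the $g_1(s)$ are independent ${\cal N}(0,K/(N\eps^2))$ variables. Now
$\tilde f_1(t)=\bm a_1\cdot\bm x(t)+\sigma_0n_1+\eps\xi_1(t)$, where $\bm x(t)$
belongs to the cavity system. It has entries in $[0,2]$ and is independent of
$(\bm a_1,n_1,\xi_1)$. By Hoeffding's inequality the last probability is at most
$2e^{-c_2\kappa^2\lambda^2}$. The constants $c_1,c_2>0$ do not depend on $N$,
$\lambda$ or $\kappa$. For a large fixed $\kappa$ we obtain
\[
\Pr\Bigl(\max_{s\le t}|r_1(s)|>\kappa\lambda\Bigr)
\le\Pr\Bigl(\max_{s<t}|r_1(s)|>\lambda\Bigr)+2c_1e^{-\lambda^2}.
\]
The first term on the right is absent for $t=-1$. By induction on $t$, the
variable $r_1(t)$ has sub-Gaussian tails uniformly in $N$.
\end{proof}

\subsection{Self-consistent equations}

We now write down the limit. The single-user process is
\begin{equation}
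u(s)=\hat k(s)+v(s)+(\Gamma\hat b)(s),\qquad
\hat b(s+1)=\sgn\bigl(u(s)+\tau(s)/\gamma\bigr),\qquad \hat b(-1)=0,
\label{eq:eff}
\end{equation}
where $v\sim{\cal N}(0,R)$, and $\tau$ is distributed as $\tau_1$ and is
independent of $v$. We denote its average by $\av{\cdot}$. The order parameters
are required to satisfy
\begin{equation}
\begin{gathered}
m(s)=\av{\hat b(s)},\qquad C(s,s')=\av{\hat b(s)\hat b(s')},\\
G(s,s')=\begin{cases}\av{\hat b(s)\,(R^{-1}v)(s')},&s>s',\\ 0,&s\le s',\end{cases}
\end{gathered}
\label{eq:order}
\end{equation}
and they determine the coefficients through
\begin{equation}
\begin{gathered}
H=(I+\beta G)^{-1},\qquad \hat k=H\bm1,\qquad \Gamma=I-H,\\
D(s,s')=\sigma_0^2+\beta\,[1-m(s)-m(s')+C(s,s')],\\
R=H(D+\eps^2I)H^\tp+\eps^2I .
\end{gathered}
\label{eq:coef}
\end{equation}
With $x=\bm1-\hat b$ and $X=\av{xx^\tp}$ we have
$D=\sigma_0^2\bm1\bm1^\tp+\beta X$. The equations form an explicit recursion in
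the stage. Its basic properties are checked in the Appendix.

\begin{lemma}\label{lem:solve}
Let $\eps\ge0$ and $0<\gamma\le\infty$.
\begin{enumerate}
\item[(i)] Equations (\ref{eq:eff})--(\ref{eq:coef}) have exactly one solution
with $R$ positive definite. The solutions for different $t$ extend one another,
and $X$ is positive definite.
\item[(ii)] With $R$ and $v$ taken on the stages up to $t$, we have for all
$s\le t+1$ and $s'\le t$
\begin{equation}
G(s,s')=\av{\hat b(s)\,(R^{-1}v)(s')}
=\frac{\partial}{\partial\theta(s')}\av{\hat b(s)}_{v\to v+\theta}\Big|_{\theta=0},
\label{eq:G}
\end{equation}
where $\hat k$, $\Gamma$ and $R$ are held fixed in the derivative.
\item[(iii)] The quantities $m,C,G$ and the law of $(\hat b,u,\tau)$, in the
weak topology, are continuous in $(\eps,1/\gamma)\in[0,\infty)^2$. Moreover
$u(s)+\tau(s)/\gamma\ne0$ almost surely.
\end{enumerate}
\end{lemma}

\begin{proposition}
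Fix $\eps>0$, $t$ and $\ell$, and let $K/N\to\beta$ and $M/N\to1$. In the system
(\ref{eq:noisy}) the paths $(\hat b_k,u_k,\tau_k)$, $k\le\ell$, converge jointly
in law to independent copies of the process (\ref{eq:eff})--(\ref{eq:coef}).
\end{proposition}

\begin{proof}
We use a law of large numbers. Suppose that $V_1,\dots,V_J$ are exchangeable,
that their fourth moments are bounded as $J\to\infty$, and that $(V_1,V_2)$
converges in law to two independent copies of $V$. Then
\begin{equation}
\E\Bigl(\frac1J\sum_jV_j-\E V\Bigr)^2=\E(V_1-\E V)(V_2-\E V)+O(1/J)\to0 .
\label{eq:lln}
\end{equation}

We show by induction on $t$ that, on the stages up to $t$ and for every sequence
of sizes with $K/N\to\beta$ and $M/N\to1$,
\begin{equation}
\frac1N\sum_kx_kx_k^\tp\to\beta X,\qquad
\frac1{\eps N}\sum_kx_k\eta_k^\tp\to-\beta G
\qquad\text{in probability}.
\label{eq:users}
\end{equation}
A statement about every such sequence applies to the cavity systems as well. For
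$t=-1$, (\ref{eq:users}) holds because $x_k(-1)=1$. Assume it for $t$.

\emph{Chips.} Delete two chips. Lemma~\ref{lem:cavity} applies with $Q=\beta X$
and the strictly lower triangular matrix $B=-\beta G$. The output of a limiting
chip thus satisfies $r=\zeta-\beta Gr+\sigma_0n\bm1+\eps\xi$ with
$\zeta\sim{\cal N}(0,\beta X)$, that is,
\[
r=H(\zeta+\sigma_0n\bm1+\eps\xi).
\]
By (\ref{eq:lln}) and Lemma~\ref{lem:tail}, for every sequence of sizes as above,
\[
\frac1N\sum_\mu r_\mu r_\mu^\tp\to H(D+\eps^2I)H^\tp,\qquad
\frac1{\eps N}\sum_\mu r_\mu\xi_\mu^\tp\to H
\qquad\text{in probability}.
\]
The bounded fourth moments and a union bound also give
$\max_{\mu,s}|r_\mu(s)|/\sqrt N\to0$ in probability.

\emph{Users.} Delete $\ell$ users. Lemma~\ref{lem:cavity} now applies with
$Q=H(D+\eps^2I)H^\tp$ and $B=H$, because $H$ is lower triangular and the output
of a user is strictly causal. A limiting user has input $w=\zeta+Hx$ with
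$\zeta\sim{\cal N}(0,Q)$. Its local field is
\[
u=\hat b+\zeta+H(\bm1-\hat b)+\eps\eta=\hat k+v+\Gamma\hat b,\qquad
v=\zeta+\eps\eta\sim{\cal N}(0,R).
\]
This is (\ref{eq:eff}). The continuous mapping theorem gives the assertion of the
proposition up to stage $t$, jointly with the paths $\eta_k$ and the next
decisions $\hat b_k(t+1)$.

It remains to advance (\ref{eq:users}). Gaussian regression gives
$\E[\eta\mid v,\tau]=\eps R^{-1}v$. So, by (\ref{eq:G}), a limiting user
satisfies
\[
\eps^{-1}\E[x(s)\eta(s')]=-G(s,s'),\qquad s\le t+1,\quad s'\le t .
\]
Now (\ref{eq:lln}) yields (\ref{eq:users}) for $t+1$, except for the last column
of the second matrix. That column tends to zero, as required, because
$\bm\eta(t+1)$ is independent of $\bm x(-1),\dots,\bm x(t+1)$.
\end{proof}

\subsection{Removal of the auxiliary noise}

Let $M=N$. Run (\ref{eq:pic}) and (\ref{eq:noisy}) with the same $A$, $\bm n$
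and $\bm\tau$, and mark the variables of (\ref{eq:noisy}) with $\eps$. Then
\begin{equation}
\bm u^\eps(s)-\bm u(s)
=(I-W)\bigl(\hat{\bm b}^\eps(s)-\hat{\bm b}(s)\bigr)
+\eps\bigl(A^\tp\bm\xi(s)+\bm\eta(s)\bigr).
\label{eq:diff}
\end{equation}
There is a constant $c$ for which the event ${\cal A}=\{\|I-W\|\le c\}$ has
probability tending to one. Indeed, the unit spheres have $\frac14$-nets with at
most $9^N$ and $9^K$ points, and $\|A\|\le2\max\bm p^\tp A\bm q$ over these nets.
Hoeffding's inequality therefore gives
$\Pr(\|A\|>2\lambda)\le9^{N+K}e^{-N\lambda^2/2}$.

Put $d_s=\Pr(\hat b_1^\eps(s)\ne\hat b_1(s))$. The users are exchangeable and
${\cal A}$ is invariant under their permutations, so (\ref{eq:diff}) gives
\[
\E\bigl[1_{\cal A}\,|u_1^\eps(s)-u_1(s)|^2\bigr]
=\frac1K\E\bigl[1_{\cal A}\,|\bm u^\eps(s)-\bm u(s)|^2\bigr]\le8c^2d_s+4\eps^2 .
\]
Two decisions can differ only if their arguments are far apart or the perturbed
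argument is near zero. Hence, for $\delta>0$,
\begin{gather}
\Pr\bigl(|u_1^\eps(s)-u_1(s)|>\delta\bigr)
\le\Pr({\cal A}^c)+(8c^2d_s+4\eps^2)/\delta^2,\label{eq:du}\\
d_{s+1}\le\Pr\bigl(|u_1^\eps(s)-u_1(s)|>\delta\bigr)
+\Pr\bigl(|u_1^\eps(s)+\tau_1(s)/\gamma|\le\delta\bigr).\label{eq:db}
\end{gather}
Write $\overline{\lim}$ for $\limsup_{\eps\to0}\limsup_{N\to\infty}$. We have
$d_{-1}=0$. If $\overline{\lim}\,d_s=0$, then the left side of (\ref{eq:du})
vanishes under $\overline{\lim}$. By the Proposition and
Lemma~\ref{lem:solve}(iii), the $\overline{\lim}$ of the last term of
(\ref{eq:db}) is at most the probability that $|u(s)+\tau(s)/\gamma|\le\delta$
in the single-user process with $\eps=0$. This tends to zero with $\delta$, so
$\overline{\lim}\,d_{s+1}=0$.

Thus the paths of $\ell$ users in the two systems differ by an amount that tends
to zero in probability as $N\to\infty$ and then $\eps\to0$. Testing against
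bounded Lipschitz functions and using Lemma~\ref{lem:solve}(iii), we conclude
that the Proposition also holds for the PIC itself, with $\eps=0$ in
(\ref{eq:coef}).

Finally we identify the response. Let $\gamma<\infty$. The field
$\theta_{k'}(s')$ acts on the decisions as a shift of $\tau_{k'}(s')$ by
$\gamma\theta_{k'}(s')$. Differentiating the density of that variable, and then
using the convergence just proved, we get
\begin{equation}
\frac{\partial\,\E\hat b_k(s)}{\partial\theta_{k'}(s')}\Big|_{\theta=0}
=2\gamma\,\E\bigl[\hat b_k(s)\tanh\tau_{k'}(s')\bigr]
\longrightarrow\delta_{kk'}\,2\gamma\av{\hat b(s)\tanh\tau(s')}.
\label{eq:resp}
\end{equation}
In (\ref{eq:eff}) the decisions depend on $v$ and $\tau$ only through
$v+\tau/\gamma$. The same differentiation therefore shows that
$2\gamma\av{\hat b(s)\tanh\tau(s')}$ is the derivative in (\ref{eq:G}), which is
$G(s,s')$.

Together with Lemma~\ref{lem:solve} and (\ref{eq:lln}), this proves the
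following result.

\begin{theorem}
Fix $\beta>0$, $\sigma_0\ge0$, $0<\gamma\le\infty$ and a last stage $t$.
Equations (\ref{eq:eff}) and (\ref{eq:order}), with
\begin{gather*}
\hat k=(I+\beta G)^{-1}\bm1,\qquad \Gamma=(I+\beta G)^{-1}\beta G,\qquad
R=(I+\beta G)^{-1}D\,(I+\beta G^\tp)^{-1},\\
D(s,s')=\sigma_0^2+\beta\,[1-m(s)-m(s')+C(s,s')],
\end{gather*}
have exactly one solution with $R$ positive definite. For the PIC
(\ref{eq:pic}) with $\bm b=\bm1$, the following hold as $N\to\infty$ and
$K/N\to\beta$.
\begin{enumerate}
\item[(a)] The paths $(\hat b_k,u_k)$ of any fixed number of users converge
jointly in law to independent copies of the single-user process.
\item[(b)] For $0\le s,s'\le t$, in mean square,
\[
\frac1K\sum_k\hat b_k(s)\to m(s),\qquad
\frac1K\sum_k\hat b_k(s)\hat b_k(s')\to C(s,s'),\qquad
P_b(s)\to\frac{1-m(s)}2 .
\]
\item[(c)] If $\gamma<\infty$, then for fixed $k,k'$ and $-1\le s,s'\le t$ the
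response $\partial\,\E\hat b_k(s)/\partial\theta_{k'}(s')$ at $\theta=0$
converges to $\delta_{kk'}G(s,s')$.
\end{enumerate}
As $\gamma\to\infty$, the quantities $m$, $C$ and $G$ converge to their values at
$\gamma=\infty$.
\end{theorem}

\section{Results and discussion}

We first compare the Theorem with the final equations of \cite{MO}. At
$\gamma=\infty$, the average $\av{\cdot}$ is the Gaussian integral over $v$ and
the sum over decisions with weight
$\prod_s\frac12[1+\hat b(s+1)\sgn u(s)]$, which is their effective path measure.
They write the signal term as a determinant $|\Lambda_s|$, where $\Lambda_s$ is
$(I+\beta G)^\tp$ with row $s$ replaced by ones. Since $|I+\beta G|=1$, Cramer's
rule gives $|\Lambda_s|=(H\bm1)(s)=\hat k(s)$. For instance,
\[
\hat k(1)=1-\beta G(1,0)-\beta G(1,-1)+\beta^2G(1,0)G(0,-1),
\]
as they found. They take the large-system limit at finite $\gamma$ and then let
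$\gamma\to\infty$. The Theorem covers that order of limits for $m$, $C$ and $G$,
and parts (a) and (b) also apply directly to the deterministic PIC. No
assumption is made on whether the iteration converges or oscillates.

The one difference is in the covariance, which is printed in the preprint
\cite{MO} as $H^\tp DH$ rather than $HDH^\tp$. With the convention
$G(s,s')=0$ for $s\le s'$, the printed order is not causal. On the stages $-1$
and $0$ it would give
\[
R(-1,-1)=D(-1,-1)-2\beta G(0,-1)D(0,-1)+\beta^2G(0,-1)^2D(0,0).
\]
However, $u_k(-1)$ is the matched filter output $h_k$, whose variance tends to
$\sigma_0^2+\beta=D(-1,-1)$. The order in the Theorem gives this value.

We next compare the proofs. In a perturbative cavity argument, a new node moves
each of about $N$ outputs by about $N^{-1/2}$, and the reaction term is the sum
of these small changes against the code of the node. One must prove that the
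linear terms concentrate and that the remainders are negligible. This is the
role of the derivative bounds in \cite{DGPZ}, and related bounds carry the
universality proofs in \cite{CL,Han}. In (\ref{eq:identity}) the outputs are not
moved at all, and only their probability changes. The reaction kernel is the
covariance $B$ of two linear forms in the code. It is an empirical average of the
same kind as the noise covariance $Q$, so one law of large numbers gives both.
There is no Gaussian matrix to compare with, no reduction to message passing, and
no smooth or polynomial approximation of the sign function.

The argument gives no rate of convergence and does not allow $t$ to grow with
$N$; neither is asserted in \cite{MO}. For Lipschitz or smooth updates, such
quantitative results are available in \cite{Han} and, for Gaussian matrices, in
\cite{Reeves}.

\section{Conclusions}

We have proved the GFA equations for the hard-decision PIC with random binary
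codes, in the corrected form above, at every positive load and every noise level
and for any fixed number of stages. The proof applies one change of measure and
the central limit theorem alternately to chips and to users. The chips filter
their noise by $(I+\beta G)^{-1}$. This single matrix then gives the users their
signal term, their noise covariance and their Onsager reaction term.

\appendix

\section{Solution of the single-user equations}

We prove Lemma~\ref{lem:solve}. If $v\sim{\cal N}(0,R)$ with $R$ positive
definite and $F$ is bounded and measurable, differentiation of the Gaussian
density gives
\begin{equation}
\E[F(v)R^{-1}v]=\nabla_\theta\,\E F(v+\theta)\big|_{\theta=0}.
\label{eq:ibp}
\end{equation}
Apply this to $F=\hat b(s)$, averaged over $\tau$. This function involves only
the $v(s')$ with $s'<s$. Hence $\av{\hat b(s)(R^{-1}v)(s')}$ vanishes for
$s'\ge s$, and for $s'<s$ it is unchanged when $v$ and $R$ are restricted to the
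stages before $s$. This gives (ii), and shows that row $s$ of $G$ is determined
by the coefficients at the stages before $s$.

Since $G$ is strictly lower triangular, $H$ is lower triangular with unit
diagonal. The values of $m,C,G$ up to stage $t$ therefore determine
$\hat k,\Gamma,R$ up to stage $t$. If this $R$ is positive definite, these in turn
determine $m,C,G$ up to stage $t+1$. The recursion starts from
$m(-1)=C(-1,-1)=G(-1,-1)=0$, where $X=1$.

To prove (i) it remains to propagate positive definiteness. Suppose that $X$ is
positive definite on the stages up to $t$. Then so is $R$, because
$R\ge\beta HXH^\tp$. Each $v(s)$ with $s\le t$ is thus a nondegenerate Gaussian
variable given $\tau$ and the earlier values of $v$. It follows that
$u(s)+\tau(s)/\gamma$ has no atom, and that every sign pattern
$(\hat b(0),\dots,\hat b(t+1))$ has positive probability. So
$(x(-1),\dots,x(t+1))$ takes each value in $\{1\}\times\{0,2\}^{t+2}$ with
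positive probability. These vectors span $\mathbb R^{t+3}$, and $X$ is positive
definite on the stages up to $t+1$.

For (iii), take a convergent sequence of parameters $(\eps,1/\gamma)$, and assume
inductively that $m,C,G$ converge, up to stage $t$, to their values at the
limiting parameter. Then so do $\hat k,\Gamma,R$ and $R^{-1}$. Realize all the
processes with the same $\tau$ and with $v=R^{1/2}z$ for one standard Gaussian
vector $z$. At the limiting parameter, almost surely no argument of $\sgn$ is
zero. Hence $u(s)$ and $\hat b(s+1)$ converge almost surely, successively for
$s=-1,\dots,t$. By dominated convergence in (\ref{eq:order}) and (\ref{eq:G}),
$m,C,G$ converge up to stage $t+1$. \qed

\end{document}
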